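# The Price of Time in Semi-Markov Adaptive Critics: Tight Discounting Bounds under Uniform Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

The semi-Markov adaptive critic of Kulkarni, Gosavi, Murray and Grantham discounts each transition by a factor λ and charges a price ρ per unit of time. The price is meant to converge to the optimal average reward ρ\*. We ask whether ρ\* is the right price, and show that in the worst case it is not.

Consider semi-Markov decision processes with at most n states, reward rates in [0,1] and mean transition times in [1,K], in which every stationary policy mixes within τ transitions. At the price ρ\*, the worst-case loss in average reward is of order min{1, (1−λ)τK}. At a slightly lower price it is of order min{1, (1−λ)τ min(n, log K)}. For n ≥ 3 and K ≥ 2, no choice of price improves this order.

A learner obtains the same bound by adding a constant margin to its own observed average reward. For regular chains and polynomially decaying step sizes, we prove that the adaptive critic with this margin meets the bound with probability 1, up to a term exponentially small in its clipping level. Without the margin, it can lose nearly half of the optimal reward with positive probability, even when the discounted problem at the price ρ\* yields an exactly optimal policy.

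**Keywords:** adaptive critics, semi-Markov decision processes, average reward, discounting, mixing time.

## 1 Introduction

In a semi-Markov decision process (SMDP), transitions take different amounts of time, and the controller maximizes reward per unit time. The times can differ by many orders of magnitude. An inspection may take minutes and an overhaul months. It is therefore important to know how a solution method depends on the ratio $K$ of the longest mean transition time to the shortest.

Kulkarni et al. [1] approach the SMDP through what they call the *discounted ρ-MDP*. A transition with reward $r$ and duration $t$ is given the reward $r-\rho t$, and each transition is discounted by $\lambda<1$ whatever its duration. We call $\rho$ the *price of time*. Their Assumption A1 says that, at the price $\rho^*$, this problem yields an optimal policy for all $\lambda$ above a threshold $\bar\lambda$. Their algorithm moves the price toward the average reward observed so far. Without discounting, $\rho^*$ is indeed the correct price [2, 3].

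In this paper we ask which price is best once $\lambda<1$ has been fixed. The *loss* of a policy $\mu$ with average reward $\rho_\mu$ is $\rho^*-\rho_\mu$. The table gives the worst-case loss of a policy that is optimal for the discounted ρ-MDP. The worst case is over SMDPs with at most $n\ge3$ states, reward rates in $[0,1]$, time ratio at most $K\ge2$, and mixing time at most $\tau$ under every stationary policy. Entries are capped at 1 and are tight up to absolute constants. The margin $\delta$ is defined in (2) and is of order $(1-\lambda)\tau\min(n,\log K)$.

| Price of time | Worst-case loss |
|---|---|
| $\rho^*$ | $(1-\lambda)\tau K$ |
| the policy's own average reward $\rho_\mu$ | $(1-\lambda)\tau K$ |
| $\rho^*-\delta$ | $(1-\lambda)\tau\min(n,\log K)$ |
| $\rho_\mu+\delta$ | $(1-\lambda)\tau\min(n,\log K)$ |
| the best price for each SMDP | $(1-\lambda)\tau\min(n,\log K)$ |

A small deliberate error in the price thus reduces the required horizon $1/(1-\lambda)$ from linear to logarithmic in $K$. For fixed $n$ and $\tau$, the horizon stays bounded as $K$ grows. The fourth row requires no knowledge of $\rho^*$, and we build it into the algorithm of [1].

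The closest earlier results reduce average reward to discounted reward in ordinary Markov decision processes (MDPs) with rewards in $[0,1]$. Jin and Sidford [4] obtain a loss of $O((1-\lambda)\tau)$. Wang et al. [5] replace $\tau$ by the span of the optimal bias, and Zurek and Chen [6] treat multichain models. For the rewards $r-\rho t$, the range can be $K$ and the bias span of order $\tau K$, so these bounds are linear in $K$. Schweitzer's transformation of an SMDP into an MDP [7] can likewise multiply the mixing time by $K$. We show that ordinary discounting in elapsed time also suffers a linear loss. To our knowledge, the logarithmic bound and the role of the margin are new.

Three other lines of work address different questions. Discount thresholds for exact optimality are bounded in [8, 9, 10]. Exact reductions are available when some state is recurrent under all policies [11, 12], which we do not assume. Relative value iteration gives exact asymptotic learning in SMDPs without any discounting [13].

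Section 2 sets out the model. Section 3 proves the upper bounds and describes the algorithm, which is analyzed in Section 4. Section 5 contains the lower bounds and the failure example, and Section 6 concludes.

## 2 SMDPs and the Price of Time

### 2.1 Long-run average reward

The state set $\mathcal S$ has at most $n$ elements. State $i$ has a finite action set $\mathcal A(i)\subseteq\mathcal A$. Action $a$ leads from $i$ to $j$ with probability $p(i,a,j)$, earns $r(i,a,j)$, and takes time $t(i,a,j)>0$. The means over $j$ are $\bar r(i,a)$ and $\bar t(i,a)$.

A *policy* $\mu$ is always stationary and may be randomized. Its transition matrix is $p_\mu$, and its vectors of mean rewards and times are $r_\mu$ and $t_\mu$. We write $\mathrm{sp}(f)=\max f-\min f$ and $f^\pm=\max(\pm f,0)$.

**Assumption C1:** $1\le\bar t(i,a)\le K$ and $0\le\bar r(i,a)\le\bar t(i,a)$ for all $i,a$.

This is a normalization. It is reached by rescaling time, adding a multiple of $t$ to $r$, and rescaling rewards.

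**Assumption C2:** There is an integer $\tau\ge1$ such that, for every policy $\mu$, any two rows of $p_\mu^\tau$ are at total variation distance at most $1/2$.

Note that $\tau$ counts transitions and not elapsed time. Under C2, each policy has a unique stationary distribution $\pi_\mu$. After $s$ steps, any two initial distributions are within distance $2^{-\lfloor s/\tau\rfloor}$, and $\mathrm{sp}(p_\mu^sf)\le2^{-\lfloor s/\tau\rfloor}\mathrm{sp}(f)$ [14].

**Definition 1** *The mean transition time and the average reward of $\mu$ are*
$$T_\mu=\pi_\mu t_\mu\in[1,K],\qquad \rho_\mu=\frac{\pi_\mu r_\mu}{T_\mu}\in[0,1].$$

The maximum $\rho^*$ of $\rho_\mu$ is attained by a deterministic policy $\mu^*$ [2].

### 2.2 The discounted ρ-MDP

Fix $\lambda\in(0,1)$. The value of $\mu$ at the price $\rho$ is
$$V_{\mu,\rho}=(I-\lambda p_\mu)^{-1}(r_\mu-\rho t_\mu).$$
Multiplying by $\pi_\mu$ gives
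$$(1-\lambda)\,\pi_\mu V_{\mu,\rho}=T_\mu(\rho_\mu-\rho).\tag{1}$$

We call $\mu$ *optimal at the price $\rho$* if $V_{\mu,\rho}\ge V_{\sigma,\rho}$ for every policy $\sigma$. These are exactly the policies supported on the maximizing actions of the discounted Bellman equation [2]. Throughout,
$$L=\min\{2n,\;3+\log_2K\},\qquad \delta=5(1-\lambda)\tau L.\tag{2}$$

## 3 Adaptive Critics with a Margin

Equation (1) suggests why a margin helps. Discounting misjudges the reward rate of a policy slightly, and this error is weighted by $T_\mu$. At the price $\rho^*$, a slightly undervalued slow policy can lose to a much poorer fast one. At its own average reward, a slightly overvalued slow policy can beat a much better fast one. A margin gives the heavily weighted error a harmless sign. Subsection 3.1 makes this precise, and subsection 3.2 gives the algorithm.

### 3.1 Choosing the price

Assumptions C1 and C2 hold in this subsection. Let $U_{\mu,\rho}=V_{\mu,\rho}-\pi_\mu V_{\mu,\rho}$. This function can be of order $\tau K$ at rare states, so we bound it on average. The second half of the next proof is a discounted form of the random-target argument for Markov chains [14, 15].

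**Lemma 1** *For every policy $\mu$ and every $\rho\in[0,1]$,*
$$\pi_\mu U_{\mu,\rho}^+=\pi_\mu U_{\mu,\rho}^-\le\tau(L-1)T_\mu .$$

**Proof** We drop the subscripts. The equality holds because $\pi U=0$.

Let $c=r_\mu-\rho t_\mu$ and $\tilde c=c-\pi c$. By C1, $|c|\le t_\mu$ and $\mathrm{sp}(c)\le K$. Depending on the sign of $\pi c$, either $\tilde c^+\le c^+$ or $\tilde c^-\le c^-$. Hence
$$\pi\tilde c^+=\pi\tilde c^-\le T.\tag{3}$$

We have $U=\sum_s\lambda^sp^s\tilde c$. By stationarity and (3), $\pi(p^s\tilde c)^+\le T$. Since $p^s\tilde c$ has mean zero, also $\pi(p^s\tilde c)^+\le\frac12\,2^{-\lfloor s/\tau\rfloor}K$. Use the first bound for $s<\tau\lceil\log_2K\rceil$ and the second afterwards. This gives
$$\pi U^+\le\tau\big(\lceil\log_2K\rceil T+1\big)\le\tau(2+\log_2K)T.$$

For the bound in terms of $n$, restrict the chain to its recurrent class. There $G=(I-\lambda p)^{-1}$ has positive entries, and $\pi G=\pi/(1-\lambda)$. The strong Markov property at the first visit to $l$ gives
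$$G_{il}\le G_{ll},\qquad G_{ij}\ge G_{il}G_{lj}/G_{ll}.$$
By C2, $G_{ll}-G_{il}\le2\tau$.

Let $\zeta=\min_{i,j}(1-\lambda)G_{ij}/\pi_j$, and let $(i,j)$ attain the minimum. Then
$$\frac1\zeta=\sum_l\pi_l\frac{G_{lj}}{G_{ij}}\le\sum_l\pi_l\frac{G_{ll}}{G_{il}}
=1+\sum_{l\ne i}\frac{\pi_l}{G_{il}}(G_{ll}-G_{il})\le1+\frac{1-\lambda}{\zeta}\,2\tau(n-1).$$
Thus $1-\zeta\le2(1-\lambda)\tau(n-1)$.

The matrix $B=G-\zeta\mathbf 1\pi/(1-\lambda)$ is nonnegative. It satisfies $U=B\tilde c$ and $\pi B=(1-\zeta)\pi/(1-\lambda)$. By (3),
$$\pi U^+\le\pi B\tilde c^+\le2\tau(n-1)T.\qquad∎$$

The two policies to be compared may spend their time in different states. The next lemma uses mixing to find a state at which both are valued accurately enough.

**Lemma 2** *Let $\rho\in[0,1]$ and $\eta\ge0$. Suppose that $(1-\lambda)(V_{\sigma,\rho}-V_{\mu,\rho})\le\eta$ in every state. Then*
$$T_\mu(\rho_\mu-\rho+\delta)\;\ge\;T_\sigma(\rho_\sigma-\rho-\delta)-\eta.\tag{4}$$

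**Proof** Define
$$C_\mu=\{i:U_{\mu,\rho}(i)\le5\tau LT_\mu\},\qquad C_\sigma=\{i:U_{\sigma,\rho}(i)\ge-5\tau LT_\sigma\}.$$

Run the chain $X_s$ of $\mu$ from $\pi_\mu$. In the notation of Lemma 1, $U=\tilde c+\lambda pU$, so $U^+\le\tilde c^++pU^+$. Therefore
$$U^+(X_s)+\sum_{l<s}\tilde c^+(X_l)$$
is a nonnegative submartingale. By Lemma 1 and (3), its mean at $s=\tau$ is at most $\tau LT_\mu$. Doob's maximal inequality shows that $X_0,\dots,X_\tau$ all lie in $C_\mu$ with probability at least $4/5$. The same argument with negative parts shows that the stationary chain of $\sigma$ stays in $C_\sigma$ through step $\tau$ with probability at least $4/5$.

Suppose that $C_\mu$ and $C_\sigma$ are disjoint. Consider the policy that follows $\mu$ on $C_\mu$ and $\sigma$ elsewhere. Started from $\pi_\mu$, it is in $C_\mu$ after $\tau$ steps with probability at least $4/5$. Started from $\pi_\sigma$, it is there with probability at most $1/5$. This contradicts C2.

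So there is a state $i\in C_\mu\cap C_\sigma$. By (1) and (2),
$$(1-\lambda)V_{\mu,\rho}(i)\le T_\mu(\rho_\mu-\rho+\delta),\qquad (1-\lambda)V_{\sigma,\rho}(i)\ge T_\sigma(\rho_\sigma-\rho-\delta).$$
These two inequalities give (4). ∎

Our first theorem follows by controlling the sign of one side of (4).

**Theorem 1** *Assume C1 and C2.*

*(a) If $\rho\le\rho^*-\delta$, every policy $\mu$ that is optimal at the price $\rho$ has $\rho_\mu\ge\rho-\delta$. In particular, the loss at the price $\rho^*-\delta$ is at most $2\delta$.*

*(b) Let $b\ge\delta$. There is a policy $\mu$, possibly randomized, that is optimal at the price $\rho_\mu+b$. Every such policy has loss at most $b+\delta$.*

**Proof** (a) The claim is trivial if $\rho<0$. Otherwise apply Lemma 2 with $\sigma=\mu^*$ and $\eta=0$. The right side of (4) is nonnegative, so the left side is too.

(b) Let $\rho=\rho_\mu+b$. If $\rho>1$, the loss is less than $b$. Otherwise apply Lemma 2 in the same way. The left side of (4) is $T_\mu(\delta-b)\le0$, so $\rho^*\le\rho+\delta$.

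For existence, let $\Phi(\rho)$ be the set of average rewards of the policies that are optimal at the price $\rho$. These policies form a product of simplices, and $\rho_\mu$ is continuous in $\mu$. Hence $\Phi(\rho)$ is a nonempty compact interval. Continuity of $V_{\mu,\rho}$ shows that $\Phi$ has a closed graph. Kakutani's theorem gives a fixed point of $\Phi+b$ in $[b,1+b]$. ∎

Lemma 2 can also be combined with the classical search over prices used in fractional programming [3]. A *sweep* is one application of a Bellman operator or of a transition matrix.

**Corollary 1** *Suppose that the model and $\tau$ are known, that C1 and C2 hold, and that $0<\varepsilon<1$. A deterministic policy with loss at most $\varepsilon$ can be found in*
$$O\big(\varepsilon^{-1}\tau L\,\log(2\tau K/\varepsilon)\log(2/\varepsilon)\big)$$
*sweeps.*

**Proof** Choose $\lambda$ so that $\delta=\varepsilon/6$. Given $\rho\in[0,1]$, value iteration takes $O(\varepsilon^{-1}\tau L\log(2\tau K/\varepsilon))$ sweeps to produce a deterministic $\mu$ that satisfies the hypothesis of Lemma 2 with $\eta=\delta$ for all $\sigma$. By C2, the ratio $(p_\mu^sr_\mu)(i)/(p_\mu^st_\mu)(i)$ estimates $\rho_\mu$ within $\delta$ for $s=O(\tau\log(2K/\varepsilon))$.

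Accept $\rho$ if this estimate is at least $\rho-2\delta$. An accepted price has $\rho_\mu\ge\rho-3\delta$. The price 0 is accepted, and by (4) so is every price in $[0,\rho^*-2\delta]$. Bisection on $[0,1]$ finds an accepted price within $\delta$ of a rejected price or of 1. This price is at least $\rho^*-3\delta$, so its policy loses at most $6\delta$. ∎

### 3.2 Steps in algorithm

The algorithm below is that of [1] with two changes. Step 5 contains a margin $b$, and Step 7 returns action frequencies instead of the actions of largest preference.

**Step 1.** Choose $\lambda\in(0,1)$, a margin $b\ge0$ and a clipping level $q_0>0$. Initialize the preferences $P$, the values $V$, and the scalars $R,T,\rho$ to zero. Put $k=1$ and start in any state.

**Step 2.** In the current state $i$, draw an action $a$ with probability proportional to $e^{P(i,a)}$.

**Step 3.** Observe the next state $j$ and compute
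$$F=r(i,a,j)-\rho\,t(i,a,j)+\lambda V(j)-V(i).$$
Add $\alpha_kF$ to $P(i,a)$ and clip the result to $[-q_0,q_0]$.

**Step 4.** Add $\beta_kF$ to $V(i)$.

**Step 5.** Add $r(i,a,j)$ to $R$ and $t(i,a,j)$ to $T$. Then set
$$\rho\leftarrow(1-\gamma_k)\rho+\gamma_k\,(R/T+b).$$

**Step 6.** Unless the run is over, increase $k$ by one and return to Step 2 in state $j$.

**Step 7.** Return the policy that, in each state, uses each action with the relative frequency observed there. In unvisited states the choice is arbitrary.

**Assumption C3:** The chain of every deterministic policy is regular, and
$$\alpha_k=k^{-\theta_1},\quad\beta_k=k^{-\theta_2},\quad\gamma_k=k^{-\theta_3},\qquad \tfrac12<\theta_1<\theta_2<\theta_3<1.$$

Regularity is also assumed in [1], and these step sizes satisfy its Assumption A2.

## 4 Algorithm Convergence

Assumptions C1–C3 hold in this section. A superscript $k$ denotes the value of an iterate at the start of iteration $k$, and $\mathcal F_k$ is the history up to that point. Let $\mu^k$ be the policy used in Step 2, and let $y^k=R^k/T^k$ for $k\ge2$. Let $\mathcal M$ be the set of policies arising from preferences in $[-q_0,q_0]$.

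The clipped actor goes back to Konda and Borkar [16], and an actor that is faster than its critic is studied for MDPs in [17]. We need estimates that are uniform over the past, so we prove them directly. Constants may depend on the SMDP and on the parameters of the algorithm, but not on the sample path.

The ratios $y^k$ are bounded. The updates of $\rho$ and $V$ are convex combinations and $\lambda<1$, so these iterates are bounded too. The increments of $P^k,V^k,\rho^k,y^k$ are therefore $O(\alpha_k),O(\beta_k),O(\gamma_k),O(1/k)$, respectively. Step 5 gives
$$|\rho^{k+1}-y^{k+1}-b|\le(1-\gamma_k)|\rho^k-y^k-b|+O(1/k).$$
Since $k\gamma_k\to\infty$,
$$\rho^k-y^k-b\to0\quad\text{uniformly over sample paths.}\tag{5}$$

Put $x^k(i,a)=\pi_{\mu^k}(i)\mu^k(a|i)$. By regularity and clipping, these numbers are bounded away from zero. Also put
$$A^k(i,a)=\bar r(i,a)-\rho^k\bar t(i,a)+\lambda\sum_jp(i,a,j)V^k(j)-V^k(i).$$
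We split each increment, before clipping, into a drift and an error:
$$P^{k+1}(i,a)=\mathrm{clip}\big[P^k(i,a)+\alpha_kx^k(i,a)A^k(i,a)+e_P^k(i,a)\big],\tag{6}$$
$$V^{k+1}(i)=V^k(i)+\beta_k\sum_ax^k(i,a)A^k(i,a)+e_V^k(i),\tag{7}$$
$$y^{k+1}=y^k+\frac{T_{\mu^k}(\rho_{\mu^k}-y^k)}{T^k}+e_y^k.\tag{8}$$

**Lemma 3** *There are constants $\varepsilon_N\to0$ with the following property. Let $E_N$ be the event that $|\sum_{k=l}^me^k|\le\varepsilon_N$ for all $m\ge l\ge N$ and every error component $e$ in (6)–(8). Then $\Pr(E_N\mid\mathcal F_N)\ge1-\varepsilon_N$.*

**Proof** We use the standard Poisson equation method [18]. Let $X_k$ and $a_k$ be the state and action in iteration $k$. Up to a term $O(k^{-2})$, each error has the form
$$w_k\big[h^k(X_k,a_k,X_{k+1})-\bar h^k\big].$$
Here $w_k$ is $\alpha_k$, $\beta_k$ or $1/k$, and $\bar h^k$ is the stationary mean of $h^k$ under $\mu^k$. In (6) and (7), $h^k$ is $F$ times an indicator. In (8), $h^k=(k/T^k)(r-y^kt)$. In each case $h^k$ is $\mathcal F_k$-measurable, bounded, and has increments $O(\alpha_k)$.

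Let $\hat h^k(i)$ be the mean of $h^k$ over one transition from $i$ under $\mu^k$. Let $u^k$ be the solution of $u^k-p_{\mu^k}u^k=\hat h^k-\bar h^k$ with stationary mean zero. The stationary distribution and the fundamental matrix are Lipschitz in the policy. Hence $u^k$ is bounded and has increments $O(\alpha_k)$. Moreover,
$$h^k(X_k,a_k,X_{k+1})-\bar h^k=\xi_{k+1}+u^k(X_k)-u^k(X_{k+1}),$$
where the $\xi_{k+1}$ are bounded martingale differences.

Summation by parts bounds the weighted sums of the $u$-terms by $O(w_N+\sum_{k\ge N}w_k\alpha_k)$, which tends to zero. Since $\sum_{k\ge N}w_k^2\to0$, Kolmogorov's maximal inequality, applied conditionally on $\mathcal F_N$, controls the martingale terms. ∎

**Lemma 4** *Let $\eta>0$. For all sufficiently large $N$, on $E_N$,*
$$V_{\mu^k,\rho^k}\ge V_{\sigma,\rho^k}-\eta\qquad\text{for all }k\ge(1+\eta)N\text{ and }\sigma\in\mathcal M.$$

**Proof** Let $N_1=\lceil(1+\eta/2)N\rceil$. Below, $o(1)$ tends to zero as $N\to\infty$, uniformly on $E_N$ and over the values of $k$ considered. Define $\psi(z)=\max\{e^{q_0}z,\,e^{-q_0}z\}$.

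*The actor.* Let $v=(\theta_2-\theta_1)/2$ and $k\ge N_1$. Consider the $\lfloor k^{\theta_1+v}\rfloor$ iterations preceding $k$. For large $N$ they all come after $N$. Over this window $A(i,a)$ changes by $O(k^{-v})$, and the actor step sizes sum to at least $k^v/2$.

Suppose that $A^k(i,a)\ge k^{-v/2}$. Then the drifts in (6) are positive throughout the window, and their sum exceeds $2q_0+\varepsilon_N$. Clipping at $-q_0$ can only raise $P(i,a)$, so $P(i,a)$ reaches $q_0$ by time $k$. Summing (6) from its last visit to $q_0$ gives $P^k(i,a)\ge q_0-\varepsilon_N$. Symmetrically, $A^k(i,a)\le-k^{-v/2}$ implies $P^k(i,a)\le-q_0+\varepsilon_N$. In the remaining case $A^k(i,a)=o(1)$. Thus in all cases
$$e^{P^k(i,a)}A^k(i,a)=\psi(A^k(i,a))+o(1).\tag{9}$$

*The critic.* Let $J_\rho$ be the fixed point of the monotone contraction
$$J\mapsto\max_{\sigma\in\mathcal M}\,(r_\sigma-\rho t_\sigma+\lambda p_\sigma J),$$
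with the maximum taken in each state. It is Lipschitz in $\rho$, and $J_\rho\ge V_{\sigma,\rho}$ for all $\sigma\in\mathcal M$.

Define $B^k$ like $A^k$, with $J_{\rho^k}$ in place of $V^k$. The fixed point equation says that the maximum of $\sum_ae^{P(i,a)}B^k(i,a)$ over admissible preferences is zero. That is, $\sum_a\psi(B^k(i,a))=0$.

Put $\Delta^k=V^k-J_{\rho^k}$. Sum (9) over $a$, subtract the last identity, and divide by $\sum_ae^{P^k(i,a)}$. The difference quotients of $\psi$ lie in $[e^{-q_0},e^{q_0}]$, so
$$\sum_a\mu^k(a|i)A^k(i,a)=\omega^k(i)\big[\lambda(S^k\Delta^k)(i)-\Delta^k(i)\big]+o(1).\tag{10}$$
Here $S^k$ is a stochastic matrix, and $\omega^k(i)$ lies between two positive constants.

Let $Y^k=\Delta^k-\sum_{l=N_1}^{k-1}e_V^l$, so that $\|Y^k-\Delta^k\|_\infty\le\varepsilon_N$. The increments of $J_{\rho^k}$ are $O(\gamma_k)=\beta_k\,o(1)$. Hence (7) and (10) give, for a constant $c>0$,
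$$\|Y^{k+1}\|_\infty\le(1-c\beta_k)\|Y^k\|_\infty+\beta_k\,o(1).$$
The sum of the $\beta_k$ from $N_1$ to $(1+\eta)N$ tends to infinity. Therefore $\Delta^k=o(1)$ for $k\ge(1+\eta)N$.

The left side of (10) is the residual of $V^k$ in the evaluation equation of $\mu^k$, and it is now $o(1)$. So $V_{\mu^k,\rho^k}=V^k+o(1)=J_{\rho^k}+o(1)$. ∎

These lemmas transfer Theorem 1(b) to the learning algorithm.

**Theorem 2** *Assume C1–C3 and let $b\ge\delta$. Let $\hat\mu^k$ be the policy that Step 7 would return at time $k$. With probability 1,*
$$\liminf_{k\to\infty}\rho_{\hat\mu^k}=\liminf_{k\to\infty}\frac{R^k}{T^k}\;\ge\;\rho^*-b-\delta-3\tau K|\mathcal A|e^{-2q_0}.$$

**Proof** Let $\sigma\in\mathcal M$ give preference $q_0$ to the actions of $\mu^*$ and $-q_0$ to all others. In each state it departs from $\mu^*$ with probability at most $|\mathcal A|e^{-2q_0}$.

The function $h=\sum_sp_{\mu^*}^s(r_{\mu^*}-\rho^*t_{\mu^*})$ has span at most $2\tau K$. The quantity
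$$\bar r(i,a)-\rho^*\bar t(i,a)+\sum_jp(i,a,j)h(j)-h(i)$$
is zero for the actions of $\mu^*$ and at least $-3\tau K$ for the others. Its stationary mean under $\sigma$ is $T_\sigma(\rho_\sigma-\rho^*)$. Since $T_\sigma\ge1$,
$$\rho_\sigma\ge\rho^*-3\tau K|\mathcal A|e^{-2q_0}.\tag{11}$$

Fix $\eta>0$ and put $\ell=\rho_\sigma-b-\delta-3\eta$. We claim that for large $N$, on $E_N$,
$$T_{\mu^k}(\rho_{\mu^k}-y^k)\ge\min(\eta,b/2)\quad\text{whenever }k\ge(1+\eta)N\text{ and }y^k\le\ell.\tag{12}$$
If $y^k\le-b/2$, this holds because $\rho_{\mu^k}\ge0$. Otherwise (5) gives $\rho^k\in[0,1]$ and $\rho_\sigma-\rho^k-\delta\ge3\eta-o(1)$. Lemmas 4 and 2 then yield
$$T_{\mu^k}(\rho_{\mu^k}-\rho^k+\delta)\ge2\eta-o(1).$$
Since $b\ge\delta$, (5) also gives $y^k\le\rho^k-\delta+o(1)$. This proves (12).

Now $T^k=O(k)$, so $\sum1/T^k=\infty$. By (8) and (12), $y^k$ exceeds $\ell$ at some time after $(1+\eta)N$. At any later time, summing (8) from the last visit above $\ell$ gives $y^k\ge\ell-\varepsilon_N-O(1/N)$. As $\Pr(E_N)\to1$, we obtain $\liminf y^k\ge\ell$ with probability 1. Let $\eta\to0$ and use (11).

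It remains to consider the returned policy. Let $\nu^k$ be the empirical distribution of the states visited. The strong law for bounded martingale differences gives, with probability 1,
$$\nu^k-\nu^kp_{\hat\mu^k}\to0,\qquad R^k/k-\nu^kr_{\hat\mu^k}\to0,\qquad T^k/k-\nu^kt_{\hat\mu^k}\to0.$$
By C2, $\|\nu-\pi_\mu\|_1\le2\tau\|\nu-\nu p_\mu\|_1$ for every distribution $\nu$ and policy $\mu$. Hence $\nu^k-\pi_{\hat\mu^k}\to0$, and so $\rho_{\hat\mu^k}-y^k\to0$. ∎

To obtain a loss of at most $\varepsilon\in(0,1)$, it suffices to take
$$b=\frac\varepsilon3,\qquad \frac1{1-\lambda}\ge\frac{15\tau L}{\varepsilon},\qquad q_0\ge\frac12\ln\frac{9\tau K|\mathcal A|}{\varepsilon}.$$
The margin is simply a fraction of the tolerance. The horizon and the clipping level need grow only logarithmically in $K$.

## 5 Worst-Case Examples

In this section we put
$$\varphi=\frac1{\tau+1},\qquad u=\frac{1-\lambda}{\lambda\varphi}\ge(1-\lambda)\tau.$$
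In every example, each action leads to state 0 with probability at least $\varphi$. Since $(1-\varphi)^\tau\le1/2$, Assumption C2 holds. We also use the inequality $z/(2+z)\ge\min(1,z)/3$ for $z\ge0$.

### 5.1 No price does better

The first example consists of two slowed copies of the winning-streak chain [14, 15]. The transition times do not depend on the policy, so the price has no influence on the decision.

**Theorem 3** *Let $n\ge3$, $K\ge2$, $\tau\ge1$ and $\lambda\in(0,1)$. There is an SMDP with at most $n$ states, satisfying C1 and C2, in which every policy that is optimal at any real price has loss at least*
$$\tfrac1{48}\min\{1,\;(1-\lambda)\tau\min(n,\log_2K)\}.$$

**Proof** Let $d=\min\{\lfloor(n-1)/2\rfloor,\lfloor\log_2K\rfloor\}$. Then $d\ge1$ and $d\ge\frac14\min(n,\log_2K)$.

The states are 0, at level zero, and $(l,+),(l,-)$, at levels $l=1,\dots,d$. In each step the chain is reset to 0 with probability $\varphi$. Below level $d$, it moves up one level with probability $\varphi$, keeping its sign. With the remaining probability it stays where it is. The only decision is at state 0, where the action $+$ or $-$ selects the sign.

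Transitions from level $d$ take time $2^d\le K$, and all others take time 1. State $(d,+)$ earns $2^{d-1}$ per transition. The action $-$ at state 0 earns $x=(1+u/2)^{-d}$. All other rewards are zero.

Under every policy, level $l<d$ has stationary probability $2^{-l-1}$, and level $d$ has probability $2^{-d}$. The mean transition time is therefore $T=2-2^{-d}$. The actions $+$ and $-$ have average rewards $1/(2T)$ and $x/(2T)$. So the action $-$ loses at least
$$\frac{1-x}4\ge\frac{du}{4(2+du)}\ge\frac{\min(1,du)}{12},$$
which is at least the stated bound.

Now fix any price. Let $D_l$ be the optimal discounted value of $(l,+)$ minus that of $(l,-)$. The time charges and the resets cancel, which leaves
$$D_d=2^{d-1}+\lambda(1-\varphi)D_d,\qquad D_l=\lambda\varphi D_{l+1}+\lambda(1-2\varphi)D_l\quad(l<d).$$
In the Bellman equation at state 0, the value of $+$ minus the value of $-$ is thus
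$$\lambda\varphi D_1-x=(1+u)^{-1}(1+u/2)^{-(d-1)}-x<0.$$
Hence $-$ is the unique optimal action at every price. ∎

For $K\ge2$ we have $L\le4\min(n,\log_2K)$. Theorems 1 and 3 therefore establish the last three rows of the table.

### 5.2 Exact prices give a linear loss

The remaining examples have two states and parameters $f\in[0,1]$, $z\in\{0,1\}$ and $\chi\in[0,1/2]$.

| State | Action | Time | Reward | Probability of changing state |
|---|---|---|---|---|
| 0 | fast | 1 | $f$ | $\chi$ |
| 0 | slow | $K$ | $zK$ | $\varphi$ |
| 1 | (only one) | $K$ | $(1-z)K$ | $\varphi$ |

The slow policy has average reward $1/2$. For comparison we also consider *discounting in elapsed time*. There, rewards accrue uniformly during each transition and are discounted by $\lambda$ per unit time. In these examples that Bellman operator also has contraction modulus $\lambda$.

**Theorem 4** *Under C1 and C2, a policy $\mu$ that is optimal at the price $\rho^*$, or at the price $\rho_\mu$, has loss at most $4(1-\lambda)\tau K$.*

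*Conversely, given $K\ge1$, $\tau\ge1$ and $\lambda\in(0,1)$, let $g=\frac1{12}\min\{1,(1-\lambda)\tau K\}$. In each of the following cases there is a two-state SMDP, satisfying C1 and C2, in which a policy $\mu$ of the stated kind has loss $g$:*

*(a) $\mu$ is optimal at the price $\rho^*$;*

*(b) $\mu$ is optimal at the price $\rho_\mu$;*

*(c) $\mu$ is optimal for discounting in elapsed time.*

**Proof** For $\rho\in[0,1]$, C2 gives $|U_{\sigma,\rho}|\le2\tau K$ for every policy $\sigma$. By (1), a policy $\mu$ that is optimal at the price $\rho$ satisfies
$$T_\mu(\rho_\mu-\rho)\ge T_{\mu^*}(\rho^*-\rho)-4(1-\lambda)\tau K.$$
Setting $\rho=\rho^*$ or $\rho=\rho_\mu$ proves the upper bounds.

For the examples take $\chi=0$, so that the fast policy has average reward $f$. The vector $(1,-1)$ is an eigenvector of the slow chain, with eigenvalue $1-2\varphi$. With $\kappa=u/(2+u)$, we obtain
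$$(1-\lambda)V_{\mathrm{fast},\rho}(0)=f-\rho,\qquad(1-\lambda)V_{\mathrm{slow},\rho}(0)=K\big[\tfrac12-\rho+(z-\tfrac12)\kappa\big].$$
The policy with the larger value is the optimal one. Note that $K\kappa\ge4g$.

(a) Take $z=0$ and $f=\frac12-g$, so that $\rho^*=\frac12$. At this price the two values are $-g$ and $-K\kappa/2\le-2g$. The fast policy is chosen, and it loses $g$.

(b) Take $z=1$ and $f=\frac12+g$. At the price $\frac12$ the two values are $g$ and $K\kappa/2\ge2g$. The slow policy is optimal at its own average reward, and it loses $g$.

(c) Use the SMDP of (a). After multiplication by $\ln(1/\lambda)$, the values at state 0 are $\frac12-g$ for the fast policy and $\frac12-\kappa'/2$ for the slow one. Here $\kappa'=u'/(2+u')$ and $u'=(\lambda^{-K}-1)/\varphi\ge Ku$. Hence $\kappa'\ge4g$, and the fast policy is again chosen. ∎

### 5.3 Failure without a margin under Assumption A1

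The last example shows that a policy of type (b) can capture the learning algorithm itself.

**Theorem 5** *Let $0<\lambda_0<\lambda<1$. There is a two-state SMDP with regular chains, satisfying C1 and C2 with $\tau=1$ and $K=4/(1-\lambda)$, that has the following properties.*

*(a) We have $\rho^*\ge0.99$. For every discount factor in $(\lambda_0,1)$, the only policy that is optimal at the price $\rho^*$ has average reward $\rho^*$.*

*(b) Run the algorithm with discount factor $\lambda$, margin $b=0$, the step sizes of C3, and any sufficiently large $q_0$. With positive probability, for all large $k$, we have $R^k/T^k<0.51$ and the policy of largest preferences has average reward $1/2$.*

**Proof** Take $f=z=1$, $\varphi=1/2$ and $\chi=\lambda_0/(200K)$. The fast policy is optimal, with
$$\rho^*=(1+2\chi K)^{-1}\ge1-\lambda_0/100.$$

The slow chain has identical rows. Its values at states 0 and 1 therefore differ by $K$, for every discount factor $\lambda'$ and price $\rho$. The gain from using the fast action once, and the slow policy afterwards, is
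$$H(\lambda',\rho)=\lambda'(\tfrac12-\chi)K-(K-1)(1-\rho).$$
For $\lambda'>\lambda_0$ we have $H(\lambda',\rho^*)\ge K(\lambda'/4-\lambda_0/100)>0$. This proves (a).

For (b), suppose that $\rho\le\frac12+\frac1K$. Since $\lambda K=K-4$,
$$H(\lambda,\rho)\le\Big(\frac K2-2\Big)-(K-1)\Big(\frac12-\frac1K\Big)\le-\frac12.$$
If $\mu$ uses the fast action with probability $m$, then
$$V_{\mu,\rho}(0)-V_{\mathrm{slow},\rho}(0)=m\,H(\lambda,\rho)\,\big[(I-\lambda p_\mu)^{-1}\big]_{00},$$
and the last factor lies in $[1,1/(1-\lambda)]$. Some $\sigma\in\mathcal M$ uses the fast action with probability at most $e^{-2q_0}$. For this $\sigma$, the inequality $V_{\mu,\rho}\ge V_{\sigma,\rho}-\eta$ implies
$$m\le\frac{e^{-2q_0}}{1-\lambda}+2\eta.\tag{13}$$

Let $v=\frac14\min(1/K,1/100)$. Take $q_0$ large and $\eta$ small, so that (13) forces $m<\frac12$ and $\rho_\mu\le\frac12+v$. The increments of $y^k$ are $O(1/k)$. We may therefore also take $\eta$ so small that, for large $N$, $y^k$ moves by at most $v$ between times $N$ and $\lceil(1+\eta)N\rceil$.

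Let $N$ be large and odd. With positive probability, the first $N-1$ transitions alternate between the two states and never use the fast action. Then $y^N=\frac12$. By Lemma 3, $E_N$ has positive probability given this history. We work on the intersection of these two events.

Suppose that $k\ge(1+\eta)N$ and $y^k\le\frac12+3v$. By (5), $\rho^k\le\frac12+\frac1K$. By Lemma 4, (13) holds for $\mu^k$, so $\rho_{\mu^k}\le\frac12+v$. Thus the drift in (8) is nonpositive whenever $y^k$ lies in the band $[\frac12+v,\frac12+3v]$.

At time $\lceil(1+\eta)N\rceil$ we have $y^k\le\frac12+v$. Single increments are $O(1/N)$, and sums of errors are at most $\varepsilon_N$. For large $N$, $y^k$ therefore never crosses the band. Hence $y^k\le\frac12+3v<0.51$ from then on, and the slow action always has the larger preference. ∎

Part (a) is Assumption A1 of [1] with $\bar\lambda=\lambda_0$. Thus Theorem 2 of [1] does not hold for every $\lambda>\bar\lambda$. Its proof differentiates $R/T-\rho$ with $R/T$ held fixed, whereas $R/T$ depends on the price through the policy. The example depends on $\lambda$, and it does not exclude success on a fixed SMDP when $\lambda$ is close enough to 1.

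As an illustration, take $\lambda=0.999$. Then $K=4000$, $L=4$ and $\delta=0.02$. With $b=0$, the algorithm loses at least $0.48$ with positive probability. With $b=0.02$ and $q_0\ge10$, Theorem 2 shows that its limiting loss is below $0.041$ with probability 1.

## 6 Conclusions

For uniformly mixing SMDPs, the discounted ρ-MDP of [1] needs a horizon that is only logarithmic in the ratio of transition times, provided that time is priced with a margin. The price should be slightly below the optimal average reward, or slightly above the policy's own. The exact prices, and discounting in elapsed time, need a linear horizon in the worst case. No price improves on the order of the bound obtained with the margin.

The learning guarantee is asymptotic and concerns the reward earned and the policy of observed frequencies. It does not cover the policy of largest preferences, or the step size $\gamma_k\propto1/(k\log k)$ used in the experiments of [1]. We do not know how far the requirement that every policy mixes can be weakened, or whether the margin can be tuned from data.
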